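# Learning Shuffle Ideals Under Nearly Uniform Product Distributions: A Sharp Threshold for Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal shuffle ideal is the set of strings that contain a given pattern as a subsequence. These languages are efficiently learnable from statistical queries when the symbols of a string are independent and identically distributed. The case of independent but non-identical symbols was left open. We show that, over the binary alphabet, learnability fails as soon as the biases of the $n$ symbols may exceed $n^{-1/2}$ by a polynomial factor. For every fixed $\beta<1/2$ there is a product distribution with all biases at most $n^{-\beta}$ under which any algorithm of inverse-polynomial tolerance needs $2^{n^{\Omega(1)}}$ statistical queries to reach error below $1/2-n^{-\Omega(1)}$. The bound is unconditional, and it holds when the distribution is known and the hypothesis is arbitrary. The exponent $1/2$ is optimal: biases of order $\sqrt{(\log n)/n}$ still permit learning in polynomial time.

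## 1 Introduction

Regular languages are hard to learn from random examples under cryptographic assumptions ([10]). Positive results must therefore restrict the language, the distribution, or both. Shuffle ideals are a natural test of how severe these restrictions have to be, since their automata are paths with self-loops.

Angluin et al. [1] showed that principal shuffle ideals remain cryptographically hard under arbitrary distributions, but can be learned from statistical queries under the uniform distribution. Chen [4] extended the positive result to element-wise i.i.d. strings and to Markov chains with transition probabilities bounded below. For product distributions with symbol probabilities bounded below, [4] gives a partial result. Its algorithm skips intervals of the string that appear uninformative, and its guarantee covers the strings on which only $O(1)$ intervals are skipped. Recent work treats membership and contrastive queries ([13]). To our knowledge, the product case has remained open.

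In this paper we prove that no efficient statistical query algorithm handles all such distributions, even if the alphabet is binary, the ideal is principal, and every symbol probability is within $n^{-0.49}$ of $1/2$. The same holds with any exponent below $1/2$, and with no larger one.

The usual route to such a bound is to embed parity functions ([2]). Here the sets of continuations accepted after different prefixes are nested, which already rules out the parity of a bit of the prefix and a bit of the suffix. We instead use the small biases to steer the leftmost embedding, so that it executes an order-preserving branching program. We then build such a program whose dependence on a hidden key cancels to any prescribed order.

Several ingredients have precedents. Our programs are a special case of the monotone branching programs of Meka and Zuckerman [12]. Lohrey [11] applies monotone maps to the offset of a greedy embedding using a prescribed text, whereas our text is nearly uniform noise. Deriving statistical query bounds from vanishing low-order terms is standard ([2, 7]), and [5] amplifies approximate resilience by composition. Our cancellation step is a randomized form of sigma-delta noise shaping ([6]), with sparse filters in the manner of Güntürk [8].

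Section 2 fixes notation. Section 3 presents the lower bound and derives it from three lemmas, which are proved in Appendices A, B and C. Section 4 gives the matching positive result.

## 2 Preliminaries

The alphabet is $\Sigma=\{-1,+1\}$ and the instance space is $\Sigma^n$. We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$. The *principal shuffle ideal* of $u$ is $\{x: u\sqsubseteq x\}$. In an *extended* ideal, each position of the pattern is a set of symbols. Labels are $0$ and $1$, and $[\,\cdot\,]$ denotes the truth value of a statement.

**Definition 1 (Bias)** *Under a product distribution, the bias of position $i$ is $\gamma_i=\Pr[x_i=+1]-1/2$.*

**Definition 2 (Statistical query: [9])** *A statistical query is a function $\chi$ from labeled examples to $[0,1]$. At tolerance $\tau$, the oracle may return any number within $\tau$ of $\mathbf E\chi$.*

The conditional queries of [4] have conditions of inverse-polynomial probability, so each can be simulated by two ordinary queries.

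**Definition 3 (Planar program)** *A planar program of length $m$ has linearly ordered layers of states $0,\dots,m$. Layer $0$ contains the start state, and layer $m$ is $\{\text{reject}<\text{accept}\}$. There are $m$ inputs, each a list of bits. A state $v$ in layer $i-1$ reads one specified bit of input $i$ and moves accordingly to $v^0$ or $v^1$ in layer $i$. We require $v^0\le v^1$, and $v^1\le w^0$ whenever $v<w$. The width is the size of the largest layer.*

Comparing a sum of bits with a threshold is planar, and so is a conjunction. Planar programs are also closed under *substitution*. Each state of a layer may run its own planar subprogram on a block of inputs common to that layer, and use the output as its bit. Ordering pairs of states lexicographically gives a planar program, in which lengths multiply and widths multiply.

Throughout, $n$ is large and $\lambda=\lceil\log^2 n\rceil$. A quantity is *negligible* if its absolute value is $n^{-\omega(1)}$, uniformly over the objects under discussion. An event holds *w.h.p.* if its failure probability is negligible.

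## 3 Hardness of learning from slightly biased strings

**Theorem 1** *For every $\beta\in(0,1/2)$ there are $c>0$ and product distributions $\mathcal D_n$ on $\Sigma^n$, with all biases in $\{0,\pm n^{-\beta}\}$, such that the following holds for every constant $C$. Let an algorithm make at most $2^{n^c}$ statistical queries at tolerance $n^{-C}$. Then for some principal shuffle ideal and some valid oracle, its hypothesis has error at least $1/2-n^{-c}$ under $\mathcal D_n$ with probability $1-o(1)$.*

Put $\gamma=n^{-\beta}$ and $\alpha=\min\{\beta/6,(1-2\beta)/21\}$. Let $h$ be the largest multiple of $4$ not exceeding $n^\alpha$.

### 3.1 Simulating planar programs

**Lemma 1** *There are a product distribution $\mathcal D_n$ with biases in $\{0,\pm\gamma\}$, and i.i.d. pairs of bits $(a_i,a_i')_{i\le h}$ determined by $x\sim\mathcal D_n$, such that:*

1. *$1/3\le\Pr[a_i=1]\le2/3$ and $\Pr[a_i=a'_i]=O(h^{-1/3})$;*
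2. *for every planar program of length and width at most $h$ on these pairs, there is a string $u$ with $|u|\le n$ such that $[u\sqsubseteq x]$ equals the output of the program w.h.p.*

The two bits of a pair are nearly complementary. The rare event that they agree is still visible at inverse-polynomial tolerance, and most of the remaining work goes into making it uninformative.

### 3.2 Hiding a key

Let $N=\lfloor h^{1/7}\rfloor$. From $2N$ consecutive pairs form
$$b=\Big[\sum_{i\le N}a_i+\sum_{i>N}a'_i>N\Big],\qquad b'=\Big[\sum_{i\le N}a'_i+\sum_{i>N}a_i>N\Big].$$
Exchanging the two halves shows that $(b,b')$ and $(b',b)$ have the same law. Except with probability $O(1/N)$, we have $a_i'=1-a_i$ for all $i$. In that case $b=b'$ exactly when the two halves contain equally many ones. Hence
$$\delta:=\Pr[b=b']=\Theta(N^{-1/2}).$$

A *slot* consists of $N$ independent pairs $(b_j,b_j')$. Let $G=\sum b_j$, $G'=\sum b'_j$, $G_0=\lfloor\mathbf EG\rfloor$ and $\Delta=\lfloor\sqrt N/\lambda\rfloor$. The slot offers $R=2(2\lambda^2+1)$ *tests*
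$$[G>G_0+i\Delta],\qquad[G'>G_0+i\Delta]\qquad(|i|\le\lambda^2).$$
Call them $\ell_1,\dots,\ell_R$. The *nominal value* $\pi_r$ of a test with index $i$ is the probability that a standard Gaussian exceeds $2i/\lambda$. Tests with opposite indices have nominal values summing to $1$. Define $y$ and $z_r$ by
$$y=\frac1R\sum_r\ell_r-\frac12,\qquad \ell_r=\pi_r+y+z_r. \tag{1}$$
Then $\sum_r z_r=0$.

For a function $g$ of $m$ slots and a *key* $s\in\{0,1\}^{mN}$, let $g^s$ be $g$ evaluated after swapping $b_j$ with $b_j'$ wherever $s_j=1$. For $S\subseteq\{1,\dots,mN\}$ put
$$\epsilon_S(s)=(-1)^{\sum_{j\in S}s_j},\qquad g_S=\mathbf E_s\,\epsilon_S(s)g^s .$$
Then $g^s=\sum_S\epsilon_S(s)g_S$. The components $g_S$ are orthogonal because swaps preserve the distribution. Let $q=\lfloor N^{1/20}\rfloor$ and $\omega(S)=\min\{q^{|S|/2},e^q\}$, and define
$$\|g\|_*=\max_S\omega(S)\|g_S\|_2,\qquad \|g\|_{\rm key}=\max_{S\ne\emptyset}\omega(S)\|g_S\|_2 .$$
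Since $\omega$ is submultiplicative, functions $f,g$ of disjoint sets of slots satisfy
$$\|fg\|_*\le\|f\|_*\|g\|_*,\qquad\|fg\|_{\rm key}\le\|f\|_{\rm key}\|g\|_*+\|f\|_*\|g\|_{\rm key}. \tag{2}$$

**Lemma 2** *Each of $\|y\|_*$ and $\|z_r\|_*$ is at most $2N^{-1/5}$, and $\|y\|_{\rm key}$ is negligible.*

Thus one test reveals little about the key, and the average of all tests reveals almost nothing.

### 3.3 Cancelling the dependence on the key

Consider a planar program $F$ whose inputs are slots and whose states read tests. Summing over accepting paths writes its output as a polynomial in the tests, affine in those of each slot. Substitute (1), treating $y,z_1,\dots,z_{R-1}$ in each slot as indeterminates and setting $z_R=-\sum_{r<R}z_r$. We call the result the *expansion* $\langle F\rangle$.

Each monomial of $\langle F\rangle$ has at most one variable per slot. A monomial is *private* if it contains a $z$ variable. A polynomial without private monomials is *public*.

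When the tests are replaced by numbers in $[0,1]$, the path sum is a probability. Its mixed derivatives of order $j$ on this cube are therefore at most $2^j$ in absolute value. So the coefficients of degree $j$ in $\langle F\rangle$ are at most $(2R)^j$ in absolute value.

**Lemma 3** *For every constant $k$ there is a planar program $F$ on $n^{o(1)}$ slots, of width $n^{o(1)}$, with the following properties. The constant term of $\langle F\rangle$ is negligibly far from $1/2$, and every private monomial of degree at most $k$ has a negligible coefficient.*

If the states chose their tests uniformly and independently, the expected expansion would be public. The difficulty is to obtain this from a single small program. We first construct random programs that are fair in every outcome. We then use them as the steps of a random walk, with feedback between positions that cancels the private terms one degree at a time.

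### 3.4 Proof of Theorem 1

We may assume $C\ge1$. Let $\tau=n^{-C}$ and choose a constant $k$ with $N^{-k/6}\le\tau/8$. Take $F$ from Lemma 3, on $m$ slots.

There are at most $(mR)^j$ monomials of degree $j$. By (2) and Lemma 2, their total contribution to $\|F\|_*$ is at most
$$(4mR^2N^{-1/5})^j=(N^{-1/5+o(1)})^j.$$
Monomials of degree at most $k$ contribute negligibly to $\|F\|_{\rm key}$. This follows from Lemma 3 for the private ones, and from (2) and Lemma 2 for the others. Hence
$$\|F_\emptyset-\tfrac12\|_2\le N^{-1/6},\qquad\|F\|_{\rm key}\le N^{-k/6}\le\tau/8. \tag{3}$$

By substitution, every $F^s$ is a planar program on the pairs $(a_i,a_i')$, of length and width $N^{2+o(1)}\le h$. Let $u_s$ be its pattern from Lemma 1. We take $s$ uniformly at random and use $u_s$ as the target.

Write a query as $\chi_0(x)+\chi_1(x)\cdot\text{label}$, where $|\chi_1|\le1$. Its *default answer* is $\mathbf E[\chi_0+\chi_1F_\emptyset]$, which does not depend on $s$. Up to a negligible term, the true expectation exceeds the default by
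$$\psi(s)=\sum_{S\neq\emptyset}c_S\,\epsilon_S(s),\qquad c_S=\mathbf E[\chi_1F_S].$$
Bessel's inequality gives $\sum_{S\ne\emptyset}\omega(S)^2c_S^2\le\|F\|_{\rm key}^2$.

Split $\psi=\psi_1+\psi_2$, where $\psi_1$ contains the sets with $q^{|S|/2}\le e^q$. Bonami's inequality [3] states that
$$\Big\|\sum c_S\epsilon_S\Big\|_q^2\le\sum(q-1)^{|S|}c_S^2\qquad(q\ge2).$$
With (3), it gives $\|\psi_1\|_q\le\tau/8$. Also $\|\psi_2\|_2\le e^{-q}\tau/8$. By Markov's inequality,
$$\Pr_s[|\psi(s)|>\tau/2]\le2^{-q}+e^{-2q}.$$

Fix the random bits of the algorithm and run it on default answers. Append the query that measures the error of its hypothesis. If the algorithm makes at most $2^{q/2}$ queries, all default answers are valid for a $1-o(1)$ fraction of the keys. By (3), the default answer to the last query is at least $1/2-N^{-1/6}$. For these keys the true error is therefore at least $1/2-N^{-1/6}-\tau$.

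Let the oracle give the default answer whenever it is valid. Averaging over the random bits yields one key on which the algorithm fails with probability $1-o(1)$. The theorem follows with $c=\alpha/150$. ∎

## 4 Learning shuffle ideals below the threshold

Theorem 1 of [4] implies that extended shuffle ideals are learnable to error $\epsilon$ under the uniform distribution, with time, number of queries and inverse tolerance polynomial in $n$ and $1/\epsilon$. Standard importance weighting carries this result up to the threshold.

**Theorem 2** *Let $\mathcal D$ be an unknown product distribution on $\{-1,+1\}^n$ with $|\gamma_i|\le1/4$ and $\sum_i\gamma_i^2\le B$, where $B$ is given. Extended shuffle ideals are learnable to error $\epsilon$ under $\mathcal D$ with time, number of statistical queries and inverse tolerance polynomial in $n$, $1/\epsilon$ and $e^B$. In particular, biases $O(\sqrt{(\log n)/n})$ permit polynomial-time learning.*

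**Proof** Let $\mathcal U$ be the uniform distribution and $W=\mathcal U/\mathcal D$. Then
$$\mathbf E_{\mathcal D}W^2=\prod_i(1-4\gamma_i^2)^{-1}\le e^{6B},\qquad\mathbf E_{\mathcal U}W^{-2}=\prod_i(1+4\gamma_i^2)\le e^{4B}.$$
By Cauchy–Schwarz, error $\epsilon^2e^{-4B}$ under $\mathcal U$ implies error at most $\epsilon$ under $\mathcal D$. It remains to answer a query $\chi$ under $\mathcal U$ at tolerance $\tau$.

Estimate each $\gamma_i$ to within $\tau/(100n)$. This gives $\widehat W$ with $|\widehat W/W-1|\le\tau/4$. Truncating $\widehat W$ at $Z=8e^{6B}/\tau$ loses at most $\mathbf E_{\mathcal D}\widehat W^2/Z\le\tau/4$. Now ask the query $\chi\min\{\widehat W,Z\}/Z$ at tolerance $\tau/(4Z)$ and multiply the answer by $Z$. ∎

## 5 Discussion

For binary product distributions with biases at most $n^{-\beta}$, shuffle ideals are efficiently learnable from statistical queries if and only if $\beta\ge1/2$. In particular, the restriction on skipped intervals in [4] cannot be removed within this model.

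The lower bound covers every inverse-polynomial tolerance, but we have not determined how small a tolerance would suffice for learning. The narrow range of biases between $\sqrt{(\log n)/n}$ and $n^{-1/2+o(1)}$ also remains open. Finally, our argument does not apply to algorithms that inspect individual examples. It would be interesting to prove hardness for them under these distributions from a standard cryptographic assumption.

## A Proof of Lemma 1

The choice of $h$ gives $\gamma\le h^{-6}$ and $h^{21}\le\gamma^2n$. Set
$$P=32h^2,\qquad K=\lceil h^4/\gamma\rceil,\qquad H=2\lceil h^{10}/\gamma\rceil .$$

The leftmost embedding is computed by a *pointer* into the pattern, which advances when the next symbol of $x$ is the letter it awaits. We measure its position in units of $H$ letters, and time in units of $2H$ symbols of $x$. The *offset* $X$ is position minus time. A *round* is $P$ units of time.

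A *stage* is specified by a $P$-periodic function $\sigma:\mathbb R\to\{\pm1\}$ and a function $\kappa$ with values in $\{0,\pm1\}$. Both are constant on each $[i,i+1)$ with $i\in\mathbb Z$. A pointer at position $p$ awaits $\sigma(p)$, and the symbol at time $t$ has bias $\gamma\kappa(t)$. A stage lasts a whole number of rounds and contributes equally many periods of $\sigma$ to the pattern. Its last round is *idle*, meaning $\kappa=0$.

We analyze each stage on the infinite periodic pattern. This is legitimate because the offset will lie in $(0,P)$ both at the start and just before the idle round. Until then the pointer stays in the stage's own segment. In the idle round its steps are fair whatever the letters are.

Each symbol changes $X$ by $\pm1/(2H)$, with conditional mean $\gamma\kappa(t)\sigma(X+t)/H$. Decompose $X$ into this drift and a martingale. By Azuma's inequality, w.h.p. the martingale changes by at most $\lambda\sqrt{P/H}$ over every interval of at most one round. It changes by at most $\lambda\sqrt{KP/H}=o(1/h)$ over every interval of at most $K$ rounds.

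The drift of a round is at most $2\gamma P$, so $X$ varies by $O(h^{-4})$ within a round. Freezing $X$ at its initial value therefore alters $\sigma(X+t)$ on a set of times of measure $O(Ph^{-4})$. For $P$-periodic $\kappa$, the drift of a round starting at offset $X$ is thus
$$2\gamma\big(\Psi(X)+O(h^{-2})\big),\qquad\Psi(X)=\int_0^P\kappa(t)\sigma(X+t)\,dt. \tag{4}$$

**Lemma 4** *Let $J$ be an interval of length at most $P$ on which $\Psi(X)\operatorname{sign}(p-X)\ge\min\{|X-p|,1/2\}$. Suppose that $p$ and the initial offset lie in $J$, at distance at least $1/8$ from its ends. Then w.h.p., during $K$ rounds, $|X-p|$ never exceeds its initial value by more than $1/h$, and it ends at most $1/h$.*

**Proof** While $X\in J$ and $|X-p|\ge1/(2h)$, equation (4) gives a drift toward $p$ of at least $\gamma/(2h)$ per round. The noise over any such stretch is $o(1/h)$, so the distance grows by $o(1/h)$ at most. No stretch can last $K$ rounds, since $K\gamma/(2h)>P+1$. Both claims follow. ∎

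**Lemma 5 (Moves)** *Let $c_0<p_1<c_1<\dots<p_r<c_r$ be even integers in $[2,P/2-2]$. There is a stage of $K+1$ rounds that w.h.p. takes an offset in $[c_{i-1}+\frac14,c_i-\frac14]$ to within $2/h$ of $p_i$. Its biases do not depend on the chosen integers.*

**Proof** Let $Z$ consist of the listed integers and their translates by multiples of $P/2$. Let $\psi(X)=\pm\operatorname{dist}(X,Z)$, where the sign changes at each point of $Z$ and is positive on $(c_0,p_1)$. The list has odd length, so $\psi(X+P/2)=-\psi(X)$. The slope of $\psi$ is $\pm1$ and changes only at integers.

Take $\sigma=-\psi'$ and $\kappa(t)=(-1)^{\lfloor2t/P\rfloor}$. Then $\Psi=4\psi$, and Lemma 4 applies on $[c_{i-1}+\frac18,c_i-\frac18]$. The idle round adds $O(h^{-4})$. ∎

Take all multiples of $4$ in the range as the $p_i$, and the other even integers as the $c_i$. This gives an *identity move*. Deleting one $p_i$ and an adjacent interior $c_j$ gives an *elementary move*, which shifts that point by $\pm4$ and fixes the others.

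Any order-preserving map from at most $2h$ of these points into the set of these points is a composition of at most $8h^3$ elementary moves. First move the points that must go right, starting from the rightmost. Then move those that must go left, starting from the leftmost. A moving point meets another only if they have the same destination.

**Lemma 6 (Reading)** *There is a stage of $O(h^{19}/\gamma^2)$ symbols, and bits $a,a'$ determined by those symbols and satisfying item 1 of Lemma 1, with the following property. Let a pointer start within $2/h$ of $p\in2h\mathbb Z$. Its bit is $a$ if $4h\mid p$, and $a'$ otherwise. W.h.p. it reaches the idle round with offset in $[p+\frac12,p+2h]$ if its bit is $1$, and in $[p-2h,p-\frac12]$ if its bit is $0$.*

**Proof** For each integer $i$, let $\sigma=(-1)^i$ on the *marker* $[ih-1,ih+1)$. Let $\sigma=(-1)^{\lfloor i/2\rfloor}$ on $[ih+1,ih+h/2)$, and let it take the opposite value on $[ih+h/2,(i+1)h-1)$. This function has period $4h$.

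Put $\kappa_0(t)=(-1)^{\lfloor t/h\rfloor}$. Before its idle round, the stage has three parts:

1. $K$ rounds with $\kappa=\kappa_0$;
2. a whole number of unbiased rounds, containing between $H^2/h$ and $2H^2/h$ symbols;
3. $K$ rounds with $\kappa=-\kappa_0$.

*First part.* The integral of $\sigma$ over each $[ih,(i+1)h]$ vanishes, so $\Psi(p)=0$. For $|X-p|<1$,
$$\Psi'(X)=\sum_{i=0}^{P/h-1}(-1)^i\big(\sigma(X+(i+1)h)-\sigma(X+ih)\big)=-2P/h .$$
Hence Lemma 4 applies on $[p-1,p+1]$.

We claim that two pointers starting within $1/2$ of $p$ merge w.h.p. Give each letter between them the weight $1/\Pr[\text{that letter}]$, computed under the current bias. While the bias is constant, each pointer consumes expected weight $1$ per symbol. The total weight between them is then a martingale.

Set this weight to zero if either offset ever leaves $(p-1,p+1)$, an event of negligible probability. Otherwise, at time $ih$ all letters between the pointers lie in a marker of sign $(-1)^i$. Their probability rises from $\frac12-\gamma$ to $\frac12+\gamma$, so the weight is multiplied by at most $1-2\gamma$. This happens at least $K$ times. The final expected weight is at most $3He^{-2\gamma K}$, which proves the claim.

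*Third part.* A pointer reaches a given position by the end of this part if and only if it starts at or beyond the position obtained by matching greedily backward from there. Reversal replaces $\sigma(t)$ by $\sigma(-t)$ and $-\kappa_0$ by $\kappa_0$. It preserves the markers and the vanishing integrals, so the preceding analysis applies to backward pointers.

W.h.p., therefore, the backward pointers from offsets $p-\frac12$, $p$ and $p+\frac12$ merge at an offset within $1/h$ of $p$. Those from $p\pm2h$ end within $1/h$ of $p\pm2h$. The forward pointer moves by $O(\lambda h^{-1/2})=o(1)$ during the second part. It consequently ends in one of the two stated intervals.

*The bits.* Let $a$ indicate that the pointer started at offset exactly $0$ ends at offset at least $0$. Define $a'$ likewise at offset $2h$. Merging and periodicity show that these bits decide the outcome for every $p$.

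Let $Y,Y'$ be the changes in offset of these two pointers during the second part. Each is a sum of independent fair steps $\pm1/(2H)$, with standard deviation $\Theta(h^{-1/2})$. W.h.p., $a=[Y>0]$ whenever $|Y|>2/h$, and likewise for $a'$. In particular, $\Pr[a=1]=1/2+o(1)$.

W.h.p. the two pointers await opposite letters at all times of the second part that are at distance at least $2$ from $(h/2)\mathbb Z$. At those times their steps cancel. The remaining times form an $O(1/h)$ fraction, so $\mathbf E(Y+Y')^2=O(h^{-2})$. Up to a negligible term,
$$\Pr[a=a']\le\Pr[|Y|\le2h^{-5/6}]+\Pr[|Y+Y'|>h^{-5/6}]=O(h^{-1/3}).$$
The first term is bounded by binomial anticoncentration and the second by Chebyshev's inequality. ∎

**Proof of Lemma 1** Pad the program to length $h$ and number the states of each layer from $1$. Represent state $v$ by the offset $p_v=8hv$ if it reads the unprimed bit, and by $p_v=8hv+2h$ otherwise. Represent reject and accept by $8h$ and $16h$. Each layer is simulated in three steps:

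1. Apply a reading stage.
2. Apply the move with attracting points $p_v\pm4$, separated by the points $p_v$ and by the points congruent to $5h$ modulo $8h$.
3. Send $p_v-4$ to the offset of $v^0$, and $p_v+4$ to the offset of $v^1$.

The last map preserves order because the program is planar. We implement it with exactly $8h^3$ elementary or identity moves. The biases are then the same for all programs. The pairs $(a_i,a_i')$ are i.i.d., since they are the same function of disjoint, identically distributed blocks of $x$.

A move uses $O(h^{16}/\gamma^2)$ symbols, so the total is $O(h^{20}/\gamma^2)=o(n)$. Append identity moves as long as they fit within $n$ symbols. Put the remaining $n_0=O(h^{16}/\gamma^2)$ symbols in front, unbiased.

Concatenate the pattern segments, extending the first and last periodically. Let $u$ begin $\lfloor n_0/2\rfloor$ letters before the position of the start state, and end at the position corresponding to final offset $12h$. Its length is $n/2+o(n)$.

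W.h.p. the first $n_0$ symbols leave the offset within $O(\lambda\sqrt{n_0}/H)=o(1/h)$ of the start state. A union bound over the stages shows that w.h.p. $u\sqsubseteq x$ exactly when the program accepts. ∎

## B Proof of Lemma 2

Let $g$ be a function of $G$ alone; the case of $G'$ is symmetric. Components with the same $|S|=j$ have equal norm, so
$$\|g_S\|_2^2\le\|g\|_2^2\Big/\binom Nj.$$
For $1\le j\le\sqrt N$ we have $q^j/\binom Nj\le(qj/N)^j\le N^{-9/20}$. For $\sqrt N<j\le N/2$ we have $\binom Nj\ge2^{\sqrt N}$. For $j>N/2$, note that $g_S$ vanishes unless $b_i\ne b_i'$ for all $i\in S$. This event has probability at most $(1-\delta)^{N/2}=e^{-\Omega(\sqrt N)}$. Together these bounds give
$$\|g\|_{\rm key}\le N^{-9/40}\|g\|_2+e^{-\Omega(\sqrt N)}\|g\|_\infty. \tag{5}$$

Next consider the empty component of a test. Under a random key, $G$ becomes $(G+G')/2$ plus one independent fair term $\pm\frac12$ for each unequal pair. W.h.p. there are $N-O(\sqrt N)$ unequal pairs. Moreover,
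$$\|(G+G')/2-G_0\|_2=O(\sqrt{\delta N})=O(N^{1/4}).$$
The Berry–Esseen theorem gives $\|(\ell_r)_\emptyset-\pi_r\|_2=O(N^{-1/4})$. With (5), this yields $\|\ell_r-\pi_r\|_*\le N^{-1/5}$. The bounds on $\|y\|_*$ and $\|z_r\|_*$ follow.

For the last assertion, suppose $|G-G_0|\le\lambda^2\Delta$, which holds w.h.p. by Hoeffding's inequality. The tests on $G$ then sum to $\lambda^2+\lceil(G-G_0)/\Delta\rceil$. Expanding the periodic part in characters, we can write their sum for all $G$ as
$$\text{constant}+\frac G\Delta+\sum_{j=1}^{\Delta-1}c_je^{2\pi\mathrm ijG/\Delta}+g(G).$$
Here $|c_j|\le1$, $\|g\|_\infty=O(N)$, and $\|g\|_2$ is negligible. By (5), $\|g\|_{\rm key}$ is negligible. After adding the tests on $G'$, the linear term becomes $(G+G')/\Delta$, which is invariant under swaps.

It remains to bound $e^{\mathrm i\theta G}=\prod_je^{\mathrm i\theta b_j}$ for the frequencies above. The part of each factor that is odd under the swap has mean square
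$$A=(1-\delta)\sin^2(\theta/2)\ge\lambda^2/N,$$
and the even part has mean square $1-A$. Component $S$ therefore has squared norm $A^{|S|}(1-A)^{N-|S|}$.

If $A\le1/(q+1)$, multiplying by $q^{|S|}$ gives at most $(1-A)^N\le e^{-\lambda^2}$. Otherwise the squared norm is at most $\max\{A,1-A\}^N=e^{-\Omega(\sqrt N)}$, which remains negligible after multiplication by $e^{2q}$. Summing over fewer than $N$ frequencies completes the proof. ∎

## C Proof of Lemma 3

Fix $k$. Write $f\approx g$ if all coefficients of $f-g$ of degree at most $k$ are negligible.

For a program with $n^{o(1)}$ states, let $\Phi$ be its acceptance probability as a function of the probabilities with which its states take their upper edges. Substituting subprograms $g_v$ gives the expansion $\Phi((\langle g_v\rangle)_v)$. We use two facts.

* **Averaging.** $\Phi$ is affine in the variables of each layer. It therefore commutes with expectation when the subprograms of different layers are independent. Dependence within a layer is allowed.
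* **Stability.** $\Phi$ respects $\approx$ for arguments whose constant terms lie in $[0,1]$ and whose coefficients up to degree $k$ are at most $n^{o(1)}$. Indeed, by Taylor's formula each relevant coefficient is a sum of $n^{o(1)}$ terms. Each term is a derivative of $\Phi$ at the constant terms, multiplied by at most $k$ coefficients. Derivatives of order $j$ are bounded by $2^j$ on the cube.

### C.1 A walk with smooth influence

For $\lambda^2\le T\le n^{o(1)}$, define the program $\Gamma_T$ as follows. An integer position $V$ starts at $0$, and each step adds one input bit to it. There are $2\lambda+1$ epochs. The first and last have $2T-1$ steps, and the others have $T$. After each of the first $\lambda$ epochs, $V$ becomes $\lfloor V/2\rfloor$. After each of the next $\lambda$ epochs, it becomes $2V$.

Let $c_t$ be the position before step $t$ on the all-ones input, and let $c_{\rm end}$ be the final position on that input. The program accepts if it ends above $c_{\rm end}/2$.

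On the all-ones input, the position is odd before every halving and at the end. Complementing all bits therefore replaces $V$ by $c_t-V$ and complements the output. So the acceptance probability on fair bits is $1/2$.

At any step, only an interval of $O(T)$ reachable positions has an undecided outcome. Merging the positions below it, and those above it, gives a planar program of width $O(T)$.

Fix a step $t$ and the bits of at most $k$ other steps, and let the remaining bits be fair. Let $w(V)$ be the probability that the position before step $t$ is $V$ and that bit $t$ decides the output. We call any such $w$ a *pivot weight* of step $t$. Write $w_t$ for the one with no bits fixed, and put $\nabla w(V)=w(V+2)-w(V)$.

**Lemma 7** *For an absolute constant $C_0$, every pivot weight satisfies*
$$\|w\|_1\le2^{1-\lambda}\qquad\text{or}\qquad\|\nabla^\lambda w\|_1\le\big(C_0\sqrt{\lambda/T}\big)^\lambda.$$

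**Proof** Let $\Theta$ be the largest position just after step $t$ from which the later bits lead to rejection. Then $w=\mu\nu$, where $\mu$ and $\nu$ are the laws of $V$ and $\Theta$. Going backward, $\Theta$ decreases by the bit at each step. It becomes $\lfloor\Theta/2\rfloor$ at a doubling and $2\Theta+1$ at a halving.

Suppose $t$ is in the first epoch. A difference of $1$ survives a halving only if the smaller position is odd. Each later epoch contains a fair bit, so the difference survives all halvings with probability at most $2^{1-\lambda}$.

Suppose $t$ is in the last epoch. The equality $V=\Theta$ propagates backward and forces $\Theta$ to be even just after every doubling. This also has probability at most $2^{1-\lambda}$.

In the remaining case, let $B$ be the sum of the fair bits of the preceding epoch. There are at least $T-k$ of them. Given all other bits, shifting $B$ by $4$ or by $1$ shifts $V$ by $2$, according to the intervening rescaling.

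Split $B$ into $\lambda$ binomials of nearly equal size. A bounded shift changes the law of each by $O(\sqrt{\lambda/T})$ in $\ell_1$. Applying one difference to each of $i$ factors gives
$$\|\nabla^i\mu\|_1\le\big(O(\sqrt{\lambda/T})\big)^i\qquad(i\le\lambda).$$
The following epoch gives the same bound for $\nu$. The product rule for differences finishes the proof. ∎

Call a sequence $(e_V)$ *balanced at step $t$* if $\sum_Vw(V)e_V$ is negligible for every pivot weight $w$ of that step. For vectors this is meant coordinatewise.

**Lemma 8 (Noise shaping)** *Let $1\le A,D\le n^{o(1)}$. Suppose that for each $\rho\in[-1,1]^D$ we have a random object $Q(\rho)$, carrying a vector $\Lambda\in[-A,A]^D$ of mean $\rho$. There is $T=n^{o(1)}$ with the following property. For each step $t$ of $\Gamma_T$ and each $\rho^*\in[-\frac12,\frac12]^D$, objects $Q_V$ can be drawn successively for the undecided positions so that:*

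1. *given the earlier draws, $Q_V$ has the law of $Q(\rho_V)$, where $\mathbf E\rho_V-\rho^*$ is negligible;*
2. *w.h.p., $(\Lambda(Q_V)-\rho^*)_V$ is balanced at step $t$.*

**Proof** Let $M=\lceil A^2\rceil\lambda^3$ and $T=M^2\lambda^6$. Define
$$f(\zeta)=\sum_jf_j\zeta^j=\frac1M\sum_{a=1}^M\ \sum_{i=-\lambda}^{\lambda}(-1)^i\frac{\binom{2\lambda}{\lambda+i}}{\binom{2\lambda}{\lambda}}\,\zeta^{ai^2}.$$
A difference of order $2\lambda$ annihilates $i^{2r}$ for $r<\lambda$. Hence $(\zeta-1)^\lambda$ divides $f$.

We have $f_0=1$ and $\sum_{j\ge1}|f_j|\le2\lambda$. Each positive exponent arises from at most $\lambda$ values of $|i|$, so $|f_j|\le2\lambda/M$ for $j\ge1$. Thus
$$\sum_{j\ge1}f_j^2\le4\lambda^2/M.$$
An exact division by $\zeta-1$ multiplies the $\ell_1$ norm of the coefficients by at most the degree. So $f/(\zeta-1)^\lambda$ has norm at most $(1+2\lambda)(M\lambda^2)^\lambda$.

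Process the positions in increasing order, setting
$$\rho_V=\rho^*+\sum_{j\ge1}f_je_{V-2j},\qquad e_V=\Lambda(Q_V)-\rho_V .$$
Here $\rho_V$ is clipped to $[-1,1]^D$ before $Q_V$ is drawn, and $e_V=0$ outside the undecided interval.

The $e_V$ are martingale differences bounded by $2A$. By Azuma's inequality, a given coordinate is clipped with probability at most $2e^{-\lambda/128}$. The unclipped value has mean $\rho^*$ and size at most $n^{o(1)}$, which proves item 1.

If nothing is clipped, then
$$\sum_Vw(V)\big(\Lambda(Q_V)-\rho^*\big)=\sum_Ve_V\sum_{j\ge0}f_j\,w(V+2j).$$
By Lemma 7, each coordinate is at most $2A(1+2\lambda)\max\{2^{1-\lambda},(C_0/\sqrt\lambda)^\lambda\}$ in absolute value. This is negligible. ∎

### C.2 Fair coins

Call a program *fair* if the constant term of its expansion is negligibly far from $1/2$.

**Definition 4 (Coin)** *A coin of order $j$ is a random planar program $g$, of fixed length $n^{o(1)}$ and width at most $n^{o(1)}$, such that:*

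1. *every outcome is fair, and its private coefficients of degree less than $j$ are negligible;*
2. *$\mathbf E\langle g\rangle\approx p$ for some public polynomial $p$.*

It suffices to establish item 1 w.h.p. Conditioning on that event preserves item 2, because the relevant coefficients are bounded by $(2R)^k$.

**Lemma 9** *There is a coin of order $1$.*

**Proof** Take $T=\lambda^2$ and $\epsilon(V)=(-1)^{\lfloor V/2\rfloor}$. Since $\epsilon(V+2)=-\epsilon(V)$,
$$\sum_V\epsilon(V)\nabla^\lambda w(V)=(-2)^\lambda\sum_V\epsilon(V)w(V).$$
By Lemma 7, $\epsilon$ is balanced at every step.

For signs $\xi_t$, let $E(\xi)\in\{\pm1\}$ be the output of $\Gamma_T$ when position $V$ moves up at step $t$ exactly if $\xi_t\epsilon(V)=1$. Under uniform signs these moves are independent and fair. Hence the Fourier coefficient $\widehat E(\emptyset)$ is zero, and
$$\widehat E(\{t\})=\sum_Vw_t(V)\epsilon(V)$$
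is negligible.

We recursively construct random pairs $(g,g^*)$ whose constant terms sum to $1$ and whose expected expansions are both public. Initially, $g$ is a uniformly random test and $g^*$ is the test with the opposite index.

Given such a pair, draw an independent copy $(g_t,g_t^*)$ for each step of $\Gamma_T$. In the new $g$, position $V$ runs $g_t$ if $\epsilon(V)=1$, and $g_t^*$ otherwise. In the new $g^*$, position $V$ runs the partner of the program that the new $g$ runs at $c_t-V$. Reflection shows that the constant terms again sum to $1$. Averaging shows that the expected expansions remain public.

Let $\xi$ be twice the constant term of $g$, minus $1$. Its new value is the multilinear extension of $E$ evaluated at independent copies of its old value. So $\mathbf E\xi=0$ throughout. By Parseval's identity, $v=\mathbf E\xi^2$ satisfies
$$v_{\rm new}=\sum_S\widehat E(S)^2v^{|S|}\le v^2+\eta,$$
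where $\eta$ is negligible.

Initially $v\le1-1/R$, since a test of index $0$ has nominal value $1/2$. After $d=\lceil\log_2(R\lambda)\rceil$ iterations, $v\le e^{-\lambda}+2^d\eta$. By Markov's inequality, $g$ is fair w.h.p. Its length and width are $\lambda^{O(d)}=n^{o(1)}$. ∎

### C.3 Inserting a chosen monomial

In the next lemma, $\Gamma_T(\cdot)$ denotes the multilinear extension of the walk, with one argument per step. Each step uses its own block of $m$ slots.

**Lemma 10** *For every $m=n^{o(1)}$ there are $T=n^{o(1)}$, $\theta=n^{-o(1)}$, and a public polynomial $p$ with constant term $1/2$, with the following property. Choose a step $t$, a sign, and a private monomial $\phi$ of degree at most $k$ on $m$ slots. Then there are planar programs $Q_V$ of width at most $2$ for the positions of step $t$ such that, whenever every other step $i$ runs one fair program $g_i$ at all its positions, the resulting expansion is*
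$$\approx\Gamma_T\big(\langle g_1\rangle,\dots,\langle g_{t-1}\rangle,\ p\pm\theta\phi,\ \langle g_{t+1}\rangle,\dots\big).$$

**Proof** Let $\mathcal A$ be the set of conjunctions of between $1$ and $k$ tests from distinct slots. Its average expansion is public by (1).

Draw a uniform member of $\mathcal A$ with probability $1/4$. Otherwise draw one of the constants $0$ and $1$, with probabilities chosen so that the expected expansion $p$ has constant term $1/2$. Each constant then has probability at least $1/4$.

Let $D$ be the number of monomials of degree at most $k$, including $1$. By (1), each is a linear combination of $1$ and the expansions of members of $\mathcal A$, with absolute coefficients summing to at most $3^k$. Put
$$\theta=\frac1{8\cdot3^kD|\mathcal A|}.$$
For every $\rho\in[-1,1]^D$ we can perturb the probabilities to obtain expected expansion $p+2\theta\sum_{\phi'}\rho_{\phi'}\phi'$. The constant $0$ absorbs the change in total mass, and all probabilities remain nonnegative.

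Apply Lemma 8 with $\Lambda(Q)$ equal to the coefficient vector of $(\langle Q\rangle-p)/(2\theta)$. Let $\rho^*$ be $\pm\frac12$ at $\phi$ and zero elsewhere. Fix an outcome in which the coefficients of $\langle Q_V\rangle-(p\pm\theta\phi)$ are balanced.

Let $W_V$ be the multilinear extension, in the other bits, of the event that step $t$ starts at $V$ and decides the output. The two polynomials in the statement differ by
$$\sum_VW_V\big((\langle g_i\rangle)_{i\ne t}\big)\,\big(\langle Q_V\rangle-(p\pm\theta\phi)\big).$$
By stability, we may take the constant terms of the $\langle g_i\rangle$ to be exactly $1/2$. Expand $W_V$ about that point. Only derivatives in at most $k$ arguments contribute to degrees at most $k$. As a function of $V$, each such derivative is a signed sum of at most $2^k$ pivot weights. Balance therefore makes every contribution negligible. ∎

### C.4 Raising the order

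**Lemma 11** *If $1\le j\le k$ and there is a coin of order $j$, then there is a coin of order $j+1$.*

**Proof** Let $g$ be a coin of order $j$ on $m$ slots, and let $\mathcal M$ be the set of private monomials of degree $j$ on those slots. Take $T,\theta,p$ from Lemma 10, and let $L$ be the number of steps of $\Gamma_T$.

*An adjustable program.* For $\rho\in[-1,1]^{\{1,\dots,L\}\times\mathcal M}$, define $Q(\rho)$ as follows. Choose $(t,\phi)$ uniformly, and choose a sign with mean $\rho_{t,\phi}$. At step $t$ use the programs of Lemma 10. At every other step $i$ use an independent copy $g_i$ of $g$. Then
$$\langle Q(\rho)\rangle\approx\Gamma_T(p_1,\dots,p_L),\qquad p_t=p\pm\theta\phi,\quad p_i=\langle g_i\rangle\ \ (i\ne t). \tag{6}$$

Every outcome is fair and has negligible private coefficients below degree $j$. A private monomial of degree $j$ that involves two different steps has a private factor of lower degree within one of them. Its coefficient is therefore negligible too.

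The remaining private monomials of degree $j$ are the copies of some $\phi'\in\mathcal M$ in a single step $i$. Up to a negligible term, the coefficient of such a monomial is $I_i$ times its coefficient in $p_i$. Here $I_i=\partial_i\Gamma_T(\frac12,\dots,\frac12)\in[0,1]$ does not depend on the outcome.

Define $\Lambda_{i,\phi'}$ to be $L|\mathcal M|/\theta$ times the coefficient of $\phi'$ in $p_i-\mathbf E\langle g\rangle$ if $i\neq t$, and in $p_t-p$ if $i=t$. Then $\mathbf E\Lambda=\rho$ and $\|\Lambda\|_\infty\le n^{o(1)}$. We have obtained two properties.

* **(a)** Up to a negligible term, each private coefficient of degree $j$ in $\langle Q(\rho)\rangle$ is a fixed multiple of a coordinate of $\Lambda$, with multiplier in $[0,1]$.
* **(b)** By (6) and averaging, $\mathbf E\langle Q(\rho)\rangle$ is $\approx$ an affine function of $\rho$. Its relevant coefficients are at most $n^{o(1)}$, and its value at $\rho=0$ is public.

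*Cancellation.* Apply Lemma 8 to the family $Q(\rho)$ with $\rho^*=0$. It supplies a second walk $\Gamma_{T'}$. Draw its subprograms $Q_{t,V}$ as in that lemma, independently for different steps $t$. Call the resulting program $g'$. Its length and width are $n^{o(1)}$.

By stability, $g'$ is fair and has negligible private coefficients below degree $j$. As before, a private monomial of degree $j$ can have a non-negligible coefficient only if it lies within a single step $t$. Up to a negligible term, that coefficient is
$$\sum_Vw_t(V)\cdot\big(\text{its coefficient in }\langle Q_{t,V}\rangle\big).$$
By (a) and item 2 of Lemma 8, w.h.p. all these sums are negligible.

By (b) and item 1 of Lemma 8, every $\mathbf E\langle Q_{t,V}\rangle$ is $\approx$ a public polynomial. The feedback creates dependence only among positions of the same step. Averaging and stability therefore show that $\mathbf E\langle g'\rangle$ is $\approx$ a public polynomial as well. Conditioned on the event that all steps are balanced, $g'$ is a coin of order $j+1$. ∎

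**Proof of Lemma 3** Start from Lemma 9 and apply Lemma 11 $k$ times. Since $k$ is constant, the length and width remain $n^{o(1)}$. Any outcome of the resulting coin of order $k+1$ is the required program. ∎
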